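# Bounds on the attainable order of nonlinear Runge-Kutta methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider explicit one-step methods for $x'=g(t,x)$, $x\in\mathbb R^m$, which use $\nu$ evaluations of $g$. The points of evaluation and the result may depend in any way on the step size and on the values already obtained. Arithmetic is exact, and the order is required to hold uniformly over smooth functions $g$ with given bounds on their derivatives.

Order $\nu$ is attainable in every dimension. For a single non-autonomous equation, and for autonomous systems of two equations, order $\nu+\lfloor\nu/15\rfloor$ is attainable. For a single equation we also give an explicit method of order six with five evaluations. On the other hand, the order never exceeds $\max(\nu,2\nu-2m)$, nor $\frac{2m+2}{2m+1}\nu+7\sqrt\nu+9$. Thus the maximal order is exactly $\nu$ if $m\ge\nu/2$, and for $\nu\geq2$ Brent's order $2\nu-1$ for single autonomous equations extends neither to non-autonomous equations nor to systems.

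## 1. Introduction

A classical explicit Runge-Kutta method with $\nu$ stages has order at most $\nu$, and Butcher [4] showed that equality is impossible for systems when $\nu\ge5$. General constructions use many more stages: that of He and Huang [6], for example, uses about $p^2/4$ stages for order $p$. Brent [2] discovered that nonlinear methods behave differently. From his zero-finding methods he derived methods of order $2\nu-1$, with $\nu$ evaluations, for a single autonomous equation $x'=g(x)$. Werschulz [9] proved that this order is maximal.

In [2, Sec. 8], Brent judged an extension to systems unlikely, and raised the possibility of an extension to a single non-autonomous equation. This paper treats both questions. Let $p(\nu,m)$ be the highest order attainable with $\nu$ evaluations for

$$x'=g(t,x),\qquad x\in\mathbb R^m,\quad m\ge1, \tag{1.1}$$

by an arbitrary deterministic method. (Exact arithmetic and uniform error constants are assumed; see Section 2.) We prove that

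$$\nu\le p(\nu,m)\le\max(\nu,\,2\nu-2m), \tag{1.2}$$

$$p(\nu,m)\le\frac{2m+2}{2m+1}\,\nu+7\sqrt\nu+9, \tag{1.3}$$

$$p(\nu,1)\ge\nu+\lfloor\nu/15\rfloor,\qquad p(5,1)\ge6. \tag{1.4}$$

For autonomous systems of $d\ge2$ equations the maximal order lies between $\nu$ and $p(\nu,d-1)$, since (1.1) becomes autonomous on adjoining $t'=1$. For $d=2$ we show that it is at least $\nu+\lfloor\nu/15\rfloor$.

Thus Brent's phenomenon does occur for single non-autonomous equations, and even for planar systems, but it is necessarily weaker. In both cases the ratio of maximal order to number of evaluations lies asymptotically between $16/15$ and $4/3$. For systems of dimension $m$, the limiting upper bound on this ratio tends to one as $m\to\infty$. The upper bounds assume no continuity of the method, and hold even for methods designed only for linear equations.

The methods behind (1.4) evaluate $g$ on a curve which is deliberately displaced from the solution. The effect of the displacement is an integral of $\partial g/\partial x$ against a known weight function. The curve is steered so that this integral is given accurately by a quadrature rule with few nodes.

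Several ideas come from earlier work. Correcting the unused nodes of a quadrature rule after each evaluation is Brent's device [2]. Letting abscissae coalesce in order to pass Butcher's barriers is the idea of the limiting formulae of Ono [7], [8], and our elementary proof that $p(\nu,m)\ge\nu$ carries it to the extreme. Bounding the order by perturbations which leave the data unchanged follows Woźniakowski [10]. The use of algebraically independent inputs and derivations is familiar in algebraic complexity [3]. Counting zeros of Wronskians is classical; Wronskians also appear in Colbrook's proof [5] of the Kung-Traub conjecture, the corresponding question for zero-finding.

The methods are described in Section 2. Section 3 contains two results on orthogonal polynomials. The orders of the methods are established in Section 4, and the upper bounds in Section 5. The sixth-order method is given in Section 6, and Section 7 lists what remains open.

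## 2. The methods

By translation we take the initial condition to be $x(0)=0$, and we write $X(t)$ for the solution. A set of $C^\infty$ functions $g:\mathbb R^{1+m}\to\mathbb R^m$ is *bounded* if $g$ and each of its partial derivatives are bounded uniformly over the set.

A *method with $\nu$ evaluations* is given $h>0$, evaluates $g$ at points $P_1,\dots,P_\nu\in\mathbb R^{1+m}$, and returns a vector $\hat x$. Here $P_j$ is an arbitrary function of $h,g(P_1),\dots,g(P_{j-1})$, and $\hat x$ is an arbitrary function of $h$ and all $\nu$ values. The method has *order $p$*, where $p$ is an integer, if

$$\hat x-X(h)=O(h^{p+1})\qquad(h\to0)$$

uniformly on every bounded set. Uniformity is the property used in the usual passage from local to global error. All $O$-terms below are uniform in this sense.

### The method $T(n)$

Given $0<\eta<1$, put $t_0=0$ and, if $n\geq2$, put $t_{n-1}=\eta$ and $t_{j-1}=t_j^{\,j+1}$ for $2\le j<n$. Starting from an initial value $\xi_0$, form the polynomials

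$$Z_1(t)=\xi_0+t\,g(0,\xi_0),\qquad Z_{j+1}(t)=Z_j(t)+\frac{g(t_j,Z_j(t_j))-Z_j'(t_j)}{(j+1)\,t_j^{\,j}}\;t^{j+1}.$$

The result is $Z_n$. It costs $n$ evaluations, in any dimension.

### The method $N(n,r)$

Let $m=1$, $r\ge1$ and $n\ge8r$. Put

$$p=n+8r,\qquad \lambda=h^{n+2r},\qquad \varepsilon=h^{6r},\qquad\eta=h^{2p}.$$

Let $\tau_1,\dots,\tau_{2r},\sigma_1,\dots,\sigma_{2r}$ be the zeros, in any fixed order, of the Jacobi polynomial of degree $4r$ for the weight $c^n$ on $[0,1]$. Put

$$\psi(c)=\prod_{j=1}^{2r}(c-\tau_j),\qquad\psi_h(t)=\prod_{j=1}^{2r}(t-h\tau_j).$$

Let $\ell_1,\dots,\ell_{2r}$ be the Lagrange polynomials for the nodes $\sigma_j$. Fix distinct points $\zeta_1,\dots,\zeta_r$ in $(0,1)$, different from all the $\tau_j$ and $\sigma_j$. Since $c\psi(c)^2$ is a positive weight, there is a polynomial $V$ of degree less than $4r$ such that $U(c)=c\psi(c)V(c)$ satisfies

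$$\int_0^1\psi\,U a\,dc=\sum_{j=1}^r a(\zeta_j)\qquad(\deg a<4r). \tag{2.1}$$

Note that $U(0)=0$ and $\deg U\le6r<n$.

The method maintains a list of $4r$ *parameters*

$$u_1,\dots,u_{2r},\ z_1,\dots,z_r,\ w_1,\dots,w_r, \tag{2.2}$$

close to the *base values* $u_j=0$, $z_j=\zeta_j$, $w_j=1$. It also constructs functions $A_i(t)$ and $J_i(t)$, and $y_i$ always denotes the solution of

$$y_i'=A_i+J_iy_i,\qquad y_i(0)=0.$$

The steps are as follows.

1. Put $E(t)=\frac{d}{dt}\,\lambda U(t/h)$. Apply $T(n)$ to $z'=g(t,z)-E(t)$, $z(0)=0$, and call the result $Z$. Write
$$R(t,y)=g(t,Z(t)+y)-Z'(t).$$

2. Evaluate $R(h\tau_j,0)$ and $R(h\tau_j,\eta)$ for $j=1,\dots,2r$. Let $A_0$ be the polynomial of degree less than $n+2r$ with $A_0\equiv E \pmod{t^n}$ and $A_0(h\tau_j)=R(h\tau_j,0)$. Let $J_0$ be the polynomial of degree less than $2r$ with $J_0(h\tau_j)=[R(h\tau_j,\eta)-R(h\tau_j,0)]/\eta$.

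3. Let $W$ be the Taylor polynomial of $y_0$ at $0$, of degree $n-1$. In terms of the current parameters, define
$$Y(t)=y_0(t)-W(t)+\lambda\,(t/h)^n\sum_{j=1}^{2r}u_j\ell_j(t/h), \tag{2.3}$$
$$F_i(a)=\lambda^{-1}\int_0^1\psi(c)a(c)\,(y_i-Y)(hc)\,dc-\sum_{j=1}^rw_ja(z_j). \tag{2.4}$$
*Adjustment $i$* consists of solving $F_i(c^e)=0$, $0\le e<4r-i$, for the last $4r-i$ parameters, the first $i$ being held fixed. The solution near the base values is taken. Perform adjustment $0$.

4. For $i=1,\dots,2r$, evaluate $R(t,Y(t))$ at $t=h\sigma_i$. Put $J_i=J_0$ and
$$A_i=A_{i-1}+\theta_i\,t^n\psi_h(t)\prod_{j<i}(t-h\sigma_j),$$
with $\theta_i$ chosen so that $A_i+J_0Y=R(t,Y)$ at $t=h\sigma_i$. Perform adjustment $i$.

5. For $k=1,\dots,r$ and $i=2r+k$, evaluate $R(t,Y(t)+\varepsilon)$ at $t=hz_k$. Put
$$J_i=J_{i-1}+\theta_i\,\psi_h(t)\prod_{j<k}(t-hz_j),\qquad A_i=A_{2r}-(J_i-J_0)Y,$$
with $\theta_i$ chosen so that $\varepsilon J_i=R(t,Y+\varepsilon)-A_{2r}-J_0Y$ at $t=hz_k$. Perform adjustment $i$.

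6. Return $\hat x=Z(h)+y_{3r}(h)$.

### Comments on $N(n,r)$

The number of evaluations is $n+4r+2r+r=n+7r$. The value $Y(h\sigma_i)$ depends on $u_i$ and on no other parameter, so an adjustment never moves a point at which $g$ has already been evaluated. After step 4 the curve $Y$ is fixed. We shall see that every step is well defined for small $h$; for other $h$ the result is immaterial.

The term $E$ is essential. It displaces $Z$ from the solution by about $\lambda U(t/h)$, and by (2.1) this gives the equations in step 3 a real, nondegenerate solution.

## 3. Some results on orthogonal polynomials

The first result adapts the argument of [2, Secs. 3-4] to the parameters (2.2). Given nonzero constants $\gamma_j$, put

$$L(a)=\sum_{j=1}^{2r}\gamma_ju_ja(\sigma_j)+\sum_{j=1}^rw_ja(z_j).$$

**LEMMA 3.1.** *Let $\mu_0,\dots,\mu_{3r}$ be linear functionals on the polynomials of degree less than $4r$, with*

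$$\mu_0(c^e)=\sum_j\zeta_j^e+O(h),\qquad \mu_i(c^e)-\mu_{i-1}(c^e)=O(h^i).$$

*For $i=0,\dots,3r$ in turn, solve $L(c^e)=\mu_i(c^e)$, $0\le e<4r-i$, for the last $4r-i$ parameters, keeping the others fixed. For small $h$, each system has a unique solution near the base values, and it lies within $O(h)$ of them. This assertion for stage $i$ uses only the hypotheses on $\mu_0,\dots,\mu_i$. After the last stage,*

$$L(c^e)-\mu_{3r}(c^e)=O(h^{4r-e})\qquad(0\le e<4r).$$

**PROOF.** At the base values, the columns of the Jacobian of system $i$ are nonzero multiples of the functionals

$$a(\sigma_j)\ \ (j>i),\qquad a'(\zeta_j)\ \ (2r+j>i),\qquad a(\zeta_j)\ \ (1\le j\le r),$$

acting on polynomials of degree less than $4r-i$. These are the conditions of a Hermite interpolation problem, so the Jacobian is nonsingular. By the implicit function theorem, the solution is locally a smooth function of the right sides and the fixed parameters.

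Stage $0$ therefore gives parameters within $O(h)$ of the base values. The parameters left by stage $i-1$ solve system $i$ with $\mu_{i-1}$ in place of $\mu_i$, so stage $i$ changes them by $O(h^i)$. Equation $e$ holds exactly after stage $\min(3r,4r-e-1)$, and all later changes are $O(h^{4r-e})$. ∎

The second result is needed only in Section 5. It limits the orthogonality which can hold simultaneously for all the ways of splitting an ordered set of nodes into "past" and "future".

**THEOREM 3.1.** *Let $c_1,\dots,c_N$ be real numbers, not necessarily distinct, with $N\le\nu$. Put*

$$\pi_j(c)=\prod_{i\le j}(c-c_i),\qquad\rho_j(c)=\prod_{i>j}(c-c_i).$$

*Let $q\ne0$ be a real polynomial of degree at most $\beta\le\nu/2$, and let $K\geq0$ and $r\ge2K+\beta+2$ be integers. Suppose that*

$$\int_0^1\pi_Na\,dc=0\qquad(\deg a<r), \tag{3.1}$$

$$\int_0^1\rho_j(c)q(c)a(c)\int_0^c\pi_j(s)b(s)\,ds\,dc=0\qquad(0\le j\le N;\ \deg a,\deg b\le K). \tag{3.2}$$

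*Then $K\le\sqrt{10\nu}+3$.*

**PROOF.** We may assume that $K\ge2$. Put $\kappa=\lfloor K/2\rfloor$. For a polynomial $G$, define

$$\Lambda^j(G)=\int_0^1\pi_j\cdot(G\bmod\rho_j)\,dc.$$

By (3.1),

$$\Lambda^j(G)=\int_0^1\pi_jG\,dc\qquad\text{if }\deg G<\deg\rho_j+r. \tag{3.3}$$

We have $\Lambda^j=\sum_\xi\Lambda^j_\xi$, where $\xi$ runs over the distinct zeros of $\rho_j$, and $\Lambda_\xi^j(G)$ is a combination of the derivatives of $G$ at $\xi$ of order less than the multiplicity of $\xi$. Let $S_j$ be the set of $\xi$ with $\Lambda^j_\xi\ne0$.

Since $\Lambda^{j+1}(G)=\Lambda^j((c-c_{j+1})G)$, the set $S_{j+1}$ is $S_j$ with at most one point removed. Clearly $S_N$ is empty. By (3.3), the factor of $\pi_N$ formed from the zeros in $S_0$, with their full multiplicities, is orthogonal to all polynomials of degree less than $r$. It has at least $r$ sign changes, so $|S_0|\ge r$. Hence we can fix $j$ with $|S_j|=\kappa$. From now on we omit the index $j$ from $\Lambda$, $S$ and $\rho$.

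Put $G_a(c)=\int_c^1\rho qa\,ds$. Reversing the order of integration in (3.2) and using (3.3) gives $\Lambda(bG_a)=0$. At a zero $\xi$ of $\rho$, the polynomial $G_a-G_a(\xi)$ vanishes to higher order than $\rho$. Therefore

$$\sum_{\xi\in S}G_a(\xi)\Lambda_\xi(b)=0\qquad(\deg a,\deg b\le K). \tag{3.4}$$

Let $\Gamma$ be the space of vectors $(\gamma_\xi)_{\xi\in S}$ such that $\sum\gamma_\xi\Lambda_\xi(b)=0$ whenever $\deg b\le K$. Let $s=\dim\Gamma$, so that $s\le\kappa$.

We bound $s$ from above and below using Wronskians. Recall that if $k$ functions have distinct orders $o_1,\dots,o_k$ at a finite point, their Wronskian has order $\sum o_i-k(k-1)/2$ there. For orders at infinity the last term has the opposite sign. Distinct orders at a given point can always be arranged by a change of basis.

*Upper bound.* Suppose that $s\ge1$. Applying $\sum\gamma_\xi\Lambda_\xi$ to $1/(z-c)$, for $\gamma\in\Gamma$, gives an $s$-dimensional space of rational functions of $z$, each of which is $O(z^{-K-2})$ at infinity. Their Wronskian vanishes at infinity to order at least $s(K+s+1)$.

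At a point $\xi\in S$ their polar parts are proportional, so we may choose a basis in which at most one function has a pole at $\xi$. The Wronskian thus has a pole there of order at most $s-1$ plus the multiplicity of $\xi$ in $\rho$. It has no other poles. Hence $s(K+s+1)\le\nu+\kappa(s-1)$, which gives

$$s\le2\nu/K. \tag{3.5}$$

This is also true if $s=0$.

*Lower bound.* By (3.4), the map $a\mapsto(G_a(\xi))_{\xi\in S}$ takes the polynomials of degree at most $K$ into $\Gamma$. Its kernel has dimension $k\ge K+1-s>K/2$. Let $M=\deg(\rho q)\le3\nu/2$. For $a$ in the kernel, the polynomials $G_a$ form a $k$-dimensional space and have degree at most $M+K+1$. Their Wronskian has degree at most $k(M+K+2-k)$.

At a complex zero of $\rho q$ of multiplicity $e$, the distinct orders in this space are at least $0,e+1,\dots,e+k-1$. So the Wronskian vanishes there to order at least $(k-1)e$. At a point of $S$ the orders are at least $e+1,\dots,e+k$, so it vanishes to order at least $(k-1)e+k$. Hence

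$$(k-1)M+k\kappa\le k(M+K+2-k),$$

and so

$$\kappa\le K+2-k+M/k\le s+1+3\nu/K.$$

With (3.5) and $\kappa\ge(K-1)/2$, this gives $K(K-3)\le10\nu$, and the result follows. ∎

## 4. Order of the methods

**LEMMA 4.1.** *The coefficients of the polynomial $Z_n$ produced by $T(n)$ differ by $O(\eta)$ from the Taylor coefficients $\xi_0,\dots,\xi_n$ of the solution with initial value $\xi_0$.*

**PROOF.** The coefficients of $Z_1$ are exact. Suppose that those of $Z_j$ have errors $O(t_{j-1})$. Then

$$g(t_j,Z_j(t_j))-Z_j'(t_j)=(j+1)\xi_{j+1}t_j^{\,j}+O(t_j^{\,j+1}+t_{j-1}).$$

Since $t_{j-1}\le t_j^{\,j+1}$, the coefficients of $Z_{j+1}$ have errors $O(t_j)$. The result follows by induction. ∎

Taking $n=\nu$, $\eta=h^{\nu+1}$ and $\hat x=Z_\nu(h)$ gives the following.

**THEOREM 4.1.** *For all $\nu,m\ge1$, we have $p(\nu,m)\ge\nu$.*

We turn to $N(n,r)$. A function of $t$, possibly depending on $h$ and $g$, is called *tame* if it and each of its derivatives are $O(1)$ on $[0,2h]$. Unless stated otherwise, estimates for functions of $t$ hold on this interval. Divided differences of a tame function are $O(1)$. If a tame function is interpolated at the zeros of a monic polynomial $\pi$ of fixed degree, all lying in $[0,2h]$, then the interpolant is tame and the remainder is $\pi$ times a tame function. Solutions of linear differential equations with tame coefficients and bounded initial values are tame.

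The polynomial $E$ has coefficients $O(1)$, and $E(t)=O(h^n)$. By Lemma 4.1, the first $n$ Taylor coefficients of $R(t,0)$ differ by $O(\eta)$ from those of $E$. Also, $J_0(h\tau_j)=R_y(h\tau_j,0)+O(\eta)$. Since $\eta=h^{2p}$, we can alter $R(t,0)$ and $R_y(t,0)$ by polynomials with coefficients $O(h^p)$ to obtain tame functions $A$ and $J$ with the following properties: $A_0$ interpolates $A$ at the zeros of $t^n\psi_h$, $J_0$ interpolates $J$ at the zeros of $\psi_h$, and

$$R(t,y)=A(t)+J(t)y+O(y^2+h^p)\qquad(|y|\le1). \tag{4.1}$$

The function $y=X-Z$ satisfies $y'=R(t,y)$ and $y(0)=0$, and $R(t,0)=O(h^n)$. Thus $y=O(h^{n+1})$. Since $2n\ge p$,

$$y'=A+Jy+O(h^p). \tag{4.2}$$

We write $A_*,J_*,y_*$ for $A_{3r},J_{3r},y_{3r}$, and put $\Pi(t)=t^n\psi_h(t)\prod_{j=1}^{2r}(t-h\sigma_j)$.

**LEMMA 4.2.** *For small $h$, the method $N(n,r)$ is well defined. With the final values of the parameters, $y_*-Y=O(\lambda)$, and there are tame functions $f_1,f_2$ such that*

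$$A+(J-J_0)Y-A_{2r}=\Pi f_1+O(h^p), \tag{4.3}$$

$$J-J_*=\psi_hf_2,\qquad f_2(hz_k)=O(h^{4r})\quad(1\le k\le r). \tag{4.4}$$

*Moreover,*

$$F_{3r}(c^e)=O(h^{4r-e})\qquad(0\le e<4r). \tag{4.5}$$

**PROOF.** Since $A_0\equiv E\pmod{t^n}$, $W$ is also the Taylor polynomial of the solution of $v'=E+J_0v$, $v(0)=0$. The function $\omega(c)=v(hc)/\lambda$ satisfies $\omega'=U'+hJ_0(hc)\omega$. As $\deg U<n$, it follows that

$$W(hc)=\lambda\,(U(c)+O(h)) \tag{4.6}$$

for bounded $c$.

The function $(y_0-W)/t^n$ is tame. So is $\lambda h^{-n}\ell_j(t/h)$, because $\deg\ell_j<2r$. Hence, as long as the $u_j$ are bounded, $Y/t^n$ is tame and $y_0-Y=O(\lambda)$.

By Gauss-Jacobi quadrature,

$$\int_0^1c^n\psi\ell_ja\,dc=\gamma_ja(\sigma_j)\qquad(\deg a<4r),$$

with constants $\gamma_j\ne0$. Therefore $F_i=\mu_i-L$ on these polynomials, where

$$\mu_i(a)=\lambda^{-1}\int_0^1\psi(c)a(c)\,(W+y_i-y_0)(hc)\,dc.$$

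By (2.1) and (4.6), $\mu_0$ satisfies the hypothesis of Lemma 3.1. We show by induction on $i$ that

$$\theta_i=O(1),\qquad y_i-y_{i-1}=O(\lambda h^i). \tag{4.7}$$

This gives the hypothesis on $\mu_i$. Lemma 3.1 then justifies adjustment $i$ and keeps the parameters within $O(h)$ of their base values.

Let $i\le2r$. With the current $Y$, put $\tilde A=A+(J-J_0)Y$. This function is tame, and agrees with $A$ at the zeros of $t^n\psi_h$, counted with multiplicity. By (4.1) and $Y=O(h^n)$, the value prescribed for $A_i$ at $h\sigma_j$, $j\le i$, is $\tilde A(h\sigma_j)+O(h^p)$. Hence $\theta_i$ differs from a divided difference of $\tilde A$ by $O(h^{p-(n+2r+i-1)})$, and is $O(1)$. Thus $A_i-A_{i-1}=O(h^{n+2r+i-1})$, and integration gives (4.7). For $i=2r$, the interpolation remainder formula gives (4.3).

Now let $i=2r+k$. By (4.3),

$$A+JY-A_{2r}-J_0Y=O(h^{n+4r})=O(\varepsilon^2).$$

Since $Y=O(\varepsilon)$ and $h^p=O(\varepsilon^2)$, (4.1) shows that the value prescribed for $J_i$ at $hz_k$ is $J(hz_k)+O(\varepsilon)$. The points $\tau_j,z_j$ stay separated. Hence $\theta_i$ differs from a divided difference of $J$ by $O(\varepsilon h^{1-i})$, and is $O(1)$. Thus $J_i-J_{i-1}=O(h^{i-1})$. From the definition of $A_i$,

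$$(y_i-y_{i-1})'=J_i(y_i-y_{i-1})+(J_i-J_{i-1})(y_{i-1}-Y).$$

By the inductive hypothesis $y_{i-1}-Y=O(\lambda)$, so (4.7) follows.

Finally, $J-J_*$ is tame, vanishes at the zeros of $\psi_h$, and is $O(h^{6r})$ at the points $hz_k$. This proves (4.4). Lemma 3.1 gives (4.5). ∎

**LEMMA 4.3.** *Put $D=A-A_*+(J-J_*)y_*$. For every tame function $\varphi$,*

$$\int_0^h\varphi D\,dt=O(h^{p+1}).$$

**PROOF.** By the definition of $A_*$, and by (4.3) and (4.4),

$$D=\Pi f_1+\psi_hf_2\,(y_*-Y)+O(h^p).$$

The polynomial $\Pi$ is $O(h^{n+4r})$, and is orthogonal on $[0,h]$ to all polynomials of degree less than $4r$. Taylor expansion of $\varphi f_1$ shows that the first term contributes $O(h^{n+8r+1})$.

For the second term, put $a(c)=(\varphi f_2)(hc)$. The Taylor coefficient of $c^e$ in $a$ is $O(h^e)$, and the remainder after $4r$ terms is $O(h^{4r})$. The functional $F_{3r}$ is uniformly bounded on $C[0,1]$, so (4.5) gives $F_{3r}(a)=O(h^{4r})$. By (2.4) and (4.4),

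$$\int_0^h\varphi\psi_hf_2(y_*-Y)\,dt=\lambda h^{2r+1}\Big(F_{3r}(a)+\sum_kw_ka(z_k)\Big)=O(\lambda h^{6r+1}).$$

Since $\lambda h^{6r+1}=h^{p+1}$, the lemma is proved. ∎

**THEOREM 4.2.** *The method $N(n,r)$ has order $n+8r$. Hence $p(\nu,1)\ge\nu+\lfloor\nu/15\rfloor$.*

**PROOF.** By (4.2), $(y-y_*)'=J(y-y_*)+D+O(h^p)$. Thus

$$y(t)-y_*(t)=\int_0^t\exp\Big(\int_s^tJ\Big)D(s)\,ds+O(h^{p+1}). \tag{4.8}$$

Put $t=h$ and apply Lemma 4.3 to obtain the first assertion. For $\nu\ge15$, take $r=\lfloor\nu/15\rfloor$ and $n=\nu-7r\geq 8r$. For $\nu<15$, use Theorem 4.1. ∎

**THEOREM 4.3.** *For autonomous systems $x'=G(x)$, $x\in\mathbb R^2$, there is a method with $\nu$ evaluations and order $\nu+\lfloor\nu/15\rfloor$.*

**PROOF.** Again we may assume that $\nu\ge15$, and choose $n$ and $r$ as above. We first make two observations about $N(n,r)$.

(a) Step 1 may be carried out with $h$ replaced by any $h'=h(1+O(h))$. Indeed, (4.6) and the other estimates on $E$ and $\eta$ remain true.

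(b) Suppose that each evaluation also gives the value of a second function $H(t,x)$, taken from a bounded set. Then $\int_0^hH(t,X(t))\,dt$ can be computed with error $O(h^{p+1})$.

To prove (b), adjoin the equation $T'=H(t,z)$, $T(0)=0$, in step 1. This gives the first $n$ Taylor coefficients of $H(t,Z(t))$ with error $O(\eta)$. Define $B$ and $C$ from $H(t,Z+y)$ as $A$ and $J$ were defined from $R(t,y)$. Form $B_*$ and $C_*$ by the interpolations of steps 2, 4 and 5, using these Taylor coefficients in place of those of $E$, and keeping the same points and the same $Y$. The proofs of (4.3), (4.4) and Lemma 4.3 apply unchanged to $D_H=B-B_*+(C-C_*)y_*$. Now

$$\int_0^hH(t,X)\,dt=\int_0^h(B_*+C_*y_*)\,dt+\int_0^hD_H\,dt+\int_0^hC\,(y-y_*)\,dt+O(h^{p+1}).$$

The first integral on the right is known, and the second is $O(h^{p+1})$. By (4.8), the third equals $\int_0^h\varphi D\,dt+O(h^{p+1})$ for a tame $\varphi$. Thus (b) follows from Lemma 4.3.

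Now evaluate $G(0)$. If it is zero, return $0$. Otherwise let $\delta=|G(0)|$, rotate so that $G(0)=(\delta,0)$, and replace $G(x)$ by $G(\delta x)/\delta$. This rescales the solution by $1/\delta$, preserves uniform bounds on the derivatives of positive order, and makes $G(0)=(1,0)$. As $\delta$ is bounded, it suffices to treat the rescaled problem.

On a fixed neighbourhood of the origin we have $G_1\ge1/2$, and we may take the first coordinate $s$ as independent variable. The second coordinate $X(s)$ and the elapsed time $T(s)$ satisfy

$$X'=g(s,X),\qquad T'=H(s,X),\qquad\text{where } g=G_2/G_1,\quad H=1/G_1.$$

Carry out step 1 for these equations; its first evaluation is the one already made. It determines $T(s)$ with error $O(h^{n+1})$, and $g$ and $H$ along the solution with error $O(h^n)$, for $0\le s\le2h$. Hence we can find $s_1=h+O(h^2)$ with $T(s_1)=h+O(h^{n+1})$.

By (a) and (b), completing the method with step size $s_1$ gives $X(s_1)$ and $T(s_1)$ with error $O(h^{p+1})$. The required value of the solution is

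$$(s_1,X(s_1))+(h-T(s_1))\,G(s_1,X(s_1))+O(h^{2n+2}).$$

Here $G=(1,g)/H$ is known with error $O(h^n)$, and $h-T(s_1)=O(h^{n+1})$. Since $2n+1\ge p+1$, the total error is $O(h^{p+1})$. ∎

## 5. Upper bounds on the order

Throughout this section we suppose that some method with $\nu$ evaluations has order $p>\nu$ in dimension $m\geq1$. We put

$$r=p-\nu,\qquad\alpha=\lceil p/2\rceil,\qquad\beta=\lfloor(\nu-\alpha)/m\rfloor.$$

The difficulty is that the points of evaluation may depend discontinuously on the data. We first replace the method by an algebraic one, which can be differentiated with respect to the data.

### Reduction to an algebraic method

Consider the linear equations

$$x'=g_\theta(t,x)=f(t)+B(t)x,$$

where the entries of $f$ and $B$ are polynomials of degree less than $p+\nu$. Their coefficients, all lying in $[-1,1]$, form the vector $\theta$. Let $T_\theta$ be the Taylor polynomial of degree $p$ of the solution. Its coefficients are polynomials in $\theta$ over $\mathbb Q$.

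Multiply $g_\theta$ by a fixed smooth function which is supported in the cube $[-1,1]^{1+m}$ and equals one near the origin. This gives a bounded set, and does not change the solution for small $t$. An evaluation inside the cube can be simulated by an evaluation of $g_\theta$. One outside the cube gives zero, and can be replaced by an evaluation at the origin whose result is ignored. Hence there are positive rationals $C,h_0$ such that, for all $0<h<h_0$,

$$\exists P_1\,\forall v_1\cdots\exists P_\nu\,\forall v_\nu\,\exists\hat x\,\forall\theta:\quad \big(g_\theta(P_j)=v_j\text{ for all }j\big)\ \Rightarrow\ \|\hat x-T_\theta(h)\|_\infty\le Ch^{p+1}. \tag{5.1}$$

Here the $P_j$ and $\theta$ range over their respective cubes.

We use two standard facts [1, Ch. 2].

- The field $\mathbb K$ of Puiseux series in $h$ with real coefficients, ordered so that $h$ is a positive infinitesimal, is real closed.
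- By Tarski's quantifier elimination, a first-order sentence about ordered fields which is true in $\mathbb R$ is true in $\mathbb K$. Also, a nonempty subset of $\mathbb K^k$ defined by a first-order formula with parameters in a subfield contains a point whose coordinates are algebraic over that subfield.

Let $\mathcal O\subset\mathbb K$ be the valuation ring of series without negative powers. The *reduction* of an element of $\mathcal O$ is its constant term, and the element is a unit if and only if its reduction is nonzero.

Fix a real $\theta$ whose coordinates are algebraically independent over $\mathbb Q$. Apply (5.1) in $\mathbb K$, one quantifier at a time, taking $v_j=g_\theta(P_j)$. We obtain points $P_j=(t_j,x_j)\in\mathcal O^{1+m}$ and a vector $\hat x$ such that:

- $P_j$ is algebraic over $\mathbb Q(h,v_1,\dots,v_{j-1})$;
- $\hat x$ is algebraic over $\mathbb Q(h,v_1,\dots,v_\nu)$;
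- the components of $\hat x-T_\theta(h)$ lie in $h^{p+1}\mathcal O$.

The derivations $\partial/\partial\theta_l$ of $\mathbb Q(\theta)$ extend to derivations of $\mathbb R$, and then act coefficientwise on $\mathbb K$. Call an $\mathcal O$-linear combination $\delta$ of these derivations *admissible*. It satisfies $\delta h=0$ and maps each $h^k\mathcal O$ into itself. We let it act coefficientwise on polynomials and power series in $t$ and $x$.

Let $X(t)$ now be the formal power series solution, and let $\Phi(t)$ be the formal fundamental matrix, with $\Phi'=B\Phi$ and $\Phi(0)=I$. Put $\mathcal R=\mathcal O[t]/(t^p)$. For $F\in\mathcal R$, the integral $\int_0^hF\,dt$ is defined modulo $h^{p+1}\mathcal O$. Define the ideal

$$\mathcal N=\Big\{F\in\mathcal R:\ \int_0^ht^iF\,dt\in h^{p+1}\mathcal O\text{ for all }i\ge0\Big\}.$$

It is preserved by admissible derivations. By reversing the order of integration, we see that it is also preserved by the map $F\mapsto\int_0^tF$.

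Let $\mathcal M_j$ be the $\mathcal O[t]$-module of scalar functions

$$\phi(t,x)=\phi_0(t)+\phi_1(t)\cdot x,\qquad\phi_0\in\mathcal O[t],\quad\phi_1\in\mathcal O[t]^m,$$

which vanish at $P_1,\dots,P_j$. Write $[\phi]$ for the class of $\phi(t,X(t))$ in $\mathcal R$.

**LEMMA 5.1.** *Let $0\le j\le\nu$, let $\phi\in\mathcal M_j$, and let $e$ be a coordinate vector. There is an admissible $\delta$ such that $\delta P_i=0$ for $i\le\min(j+1,\nu)$, and*

$$\delta X\equiv\Phi(t)e\int_0^t[\phi]\pmod{t^{p+1}}. \tag{5.2}$$

*Moreover, $[\phi]\in\mathcal N$ for every $\phi\in\mathcal M_\nu$.*

**PROOF.** Multiply $\phi$ by $\Phi e$, truncated modulo $t^p$. Reduce the coefficients of the product modulo the monic polynomial $t^p\prod_{i\le j}(t-t_i)$. The result $Q(t,x)$ has degree less than $p+\nu$ in $t$, vanishes at $P_1,\dots,P_j$, and is congruent to $\phi\,\Phi e$ modulo $t^p$. Choose $\delta$ with $\delta g_\theta=Q$. Then $(\delta X)'=B\,\delta X+Q(t,X)$, and variation of constants gives (5.2).

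In characteristic zero, a derivation which annihilates a field annihilates every element algebraic over it. Thus $\delta P_1=0$. If $i\le j$ and $\delta P_i=0$, then $\delta v_i=Q(P_i)=0$. The assertion about the $P_i$ follows by induction.

If $j=\nu$, the same argument gives $\delta\hat x=0$. Hence the components of $\delta T_\theta(h)$ lie in $h^{p+1}\mathcal O$. Since $\Phi(0)=I$, (5.2) gives $\int_0^h[\phi]\,dt\in h^{p+1}\mathcal O$. Applying this to $t^i\phi$ proves the last assertion. ∎

We shall use the following remark twice. If $F\in\mathcal O[t]$ and the coefficient of $t^k$ in $F$ is a unit, then

$$F(hc)=\kappa\,\hat F(c), \tag{5.3}$$

where $\kappa$ divides $h^k$ in $\mathcal O$, $\hat F\in\mathcal O[c]$, and the reduction of $\hat F$ is a nonzero real polynomial of degree at most $k$. To see this, take for $\kappa$ a coefficient of $F(hc)$ of largest absolute value.

**LEMMA 5.2.** *We have $\beta\ge0$. There is a function $\phi^*\in\mathcal M_\nu$ and a coordinate vector $e$ such that $q=\phi_1^*\cdot\Phi e$ has a unit among its coefficients of $1,t,\dots,t^\beta$.*

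**PROOF.** Suppose that $F\in\mathcal N$ has a unit coefficient at $t^k$, where $k<\alpha$. For $0\le i\le k$, (5.3) gives

$$\kappa h^{i+1}\int_0^1c^i\hat F\,dc\in h^{p+1}\mathcal O.$$

Since $2k+1\le p$, these integrals have reduction zero. The reduction of $\hat F$ is then orthogonal to itself, which is impossible. By Lemma 5.1, the reduction of $[\phi]$ is therefore divisible by $t^\alpha$ for every $\phi\in\mathcal M_\nu$.

Consider the free $\mathcal O$-module of all $\phi$ of degree less than $p+\nu$ in $t$. Its intersection with $\mathcal M_\nu$ is the kernel of a linear map into $\mathcal O^\nu$. As $\mathcal O$ is a valuation ring, this kernel is a direct summand of corank at most $\nu$. Its reduction is a real subspace of codimension at most $\nu$.

We have just found $\alpha$ independent linear conditions which hold on this subspace. Hence $\alpha\le\nu$ and $\beta\ge0$. If the reduction of $\phi_1$ were always divisible by $t^{\beta+1}$, there would be $\alpha+m(\beta+1)>\nu$ independent conditions. So for some $\phi^*$ in the kernel, the reduction of $\phi_1^*$ has order at most $\beta$. Choose $e$ to select a component of least order. Since $\Phi(0)=I$, the result follows. ∎

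The next lemma is the main step. Once the problem $\theta$ is fixed, it replaces the adaptivity of the method by conditions on the abscissae $t_j$ and the single function $q$.

**LEMMA 5.3.** *Let $\mathcal F_j=\mathcal N+\{[\phi]:\phi\in\mathcal M_j\}$. These are ideals of $\mathcal R$, with $\mathcal F_0=\mathcal R$ and $\mathcal F_\nu=\mathcal N$. If $1\le j\le\nu$ and $F\in\mathcal F_{j-1}$, then*

$$(t-t_j)F\in\mathcal F_j\qquad\text{and}\qquad q\int_0^tF\in\mathcal F_j. \tag{5.4}$$

**PROOF.** The equality $\mathcal F_\nu=\mathcal N$ is part of Lemma 5.1, and only the last inclusion needs further proof. Since $\mathcal N$ is preserved by integration, we may take $F=[\phi]$ with $\phi\in\mathcal M_{j-1}$.

Let $\delta$ be given by Lemma 5.1, with $e$ as in Lemma 5.2. For $i\le j$ we have $\delta P_i=0$ and $\phi^*(P_i)=0$. Hence $(\delta\phi^*)(P_i)=0$, that is, $\delta\phi^*\in\mathcal M_j$. By the chain rule and (5.2),

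$$\delta[\phi^*]=[\delta\phi^*]+q\int_0^t[\phi].$$

The left side lies in $\mathcal N$, because $[\phi^*]$ does. The first term on the right lies in $\mathcal F_j$. Hence so does the second. ∎

**THEOREM 5.1.** *For all $\nu,m\ge1$,*

$$p(\nu,m)\le\max(\nu,\,2\nu-2m)\qquad\text{and}\qquad p(\nu,m)\le\frac{2m+2}{2m+1}\,\nu+7\sqrt\nu+9.$$

*In particular, $p(\nu,m)=\nu$ if $m\ge\nu/2$.*

**PROOF.** Both bounds are trivial for orders at most $\nu$, so we retain the assumption $p>\nu$.

Suppose that $\beta=0$. Then $q$ is a unit of $\mathcal R$, so by (5.4) integration maps $\mathcal F_{j-1}$ into $\mathcal F_j$. Starting from $1\in\mathcal F_0$, we obtain $t^\nu\in\mathcal N$. This implies $h^{\nu+1}\in h^{p+1}\mathcal O$, which is false. Thus $\beta\ge1$. Hence $\alpha\le\nu-m$, and $p\le2\nu-2m$. This proves the first bound.

For the second bound we show that

$$r\le\beta+7\sqrt\nu+9. \tag{5.5}$$

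We may assume that $r\ge\beta+2$. Put $K=\lfloor(r-\beta-2)/2\rfloor$. Repeated use of (5.4) shows that $\mathcal N$ contains

$$\prod_{i=1}^\nu(t-t_i)\qquad\text{and}\qquad t^k\,q(t)\prod_{i>j}(t-t_i)\int_0^ts^l\prod_{i\le j}(s-t_i)\,ds \tag{5.6}$$

for $0\le j\le\nu$ and $k,l\ge0$. For $j<\nu$, the integration is used in passing from $\mathcal F_j$ to $\mathcal F_{j+1}$, and the factor $t-t_{j+1}$ may be inserted because the $\mathcal F_i$ are ideals. For $j=\nu$, we use the fact that $\mathcal N$ is preserved by integration.

Substitute $t=hc$, and apply (5.3) to each factor $t-t_i$ and to $q$. If $t_i\in h\mathcal O$, the factor $t-t_i$ reduces, up to a nonzero constant, to $c-c_i$ with $c_i$ real. Otherwise it reduces to a nonzero constant, and we discard the index $i$. Renumber the remaining nodes as $c_1,\dots,c_N$, keeping their order. The function $q$ reduces to a nonzero polynomial of degree at most $\beta\le\nu/2$.

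Consider the integral over $[0,h]$ of $t^k$ times the first expression in (5.6). It is a divisor of $h^{\nu+k+1}$ times an integral over $[0,1]$ with values in $\mathcal O$. If $k<r$, the latter integral must have reduction zero, which gives (3.1). For the second expression, the corresponding factor divides $h^{\nu+\beta+k+l+2}$. If $k,l\le K$, this exponent is at most $p$, which gives (3.2).

By Theorem 3.1, $K\le\sqrt{10\nu}+3$. Since $r\le\beta+2K+3$, (5.5) follows. Finally, $\beta\le(\nu-p/2)/m$, so

$$\Big(1+\frac1{2m}\Big)p\le\Big(1+\frac1m\Big)\nu+7\sqrt\nu+9.$$

This proves the second bound. The last assertion follows from the first bound and Theorem 4.1. ∎

## 6. A sixth-order method with five evaluations

The method $N(n,r)$ needs at least fifteen evaluations. The same ideas give a much smaller method for a single equation, with explicit coefficients. For comparison, a classical method of order six for systems needs seven stages [4].

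1. Apply $T(3)$, with $\eta=h^6$, to $z'=g(t,z)-6h^2$, $z(0)=h^3$. Call the resulting cubic $Z$, and write
$$v(t,\xi)=t^{-3}\big[g(t,Z(t)+\xi t^3)-Z'(t)-6h^2\big].$$

2. Evaluate $v_1=v(2h/3,\,10)$, and put $s=hv_1/60$.

3. Evaluate $v_2=v(h(1+s),\,5+15s)$.

4. Put $b=(v_1-v_2)/(5-15s)$ and $a=v_1-10b$. Return $Z(h)+y_*(h)$, where
$$y_*'=6h^2+at^3+by_*,\qquad y_*(0)=-h^3.$$

**THEOREM 6.1.** *This method has order six for (1.1) with $m=1$.*

**PROOF.** Put $(c_1,\xi_1)=(2/3,10)$ and $(c_2,\xi_2)=(1+s,5+15s)$. By Lemma 4.1, there are tame functions $f$ and $J$ such that, for $y=O(h^3)$,

$$g(t,Z+y)-Z'=6h^2+t^3f(t)+J(t)y+O(h^6).$$

Thus $v_i=f(hc_i)+\xi_iJ(hc_i)+O(h^3)$ and $s=O(h)$. Since $v_i=a+\xi_ib$, we have $a=f(0)+O(h)$ and $b=J(0)+O(h)$.

Write $y_*(hc)=h^3\hat y(c)$. As $X-Z=O(h^3)$, the argument leading to (4.8) shows that the error is

$$h^4\int_0^1\big[c^3F(c)+\hat y(c)G(c)\big]\,dc+O(h^7). \tag{6.1}$$

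Here $F(c)$ and $G(c)$ are the values at $t=hc$ of $(f-a)\exp\int_t^hJ$ and $(J-b)\exp\int_t^hJ$. In each of $F$ and $G$, the Taylor coefficients of $1$ and $c$ are $O(h)$, that of $c^2$ is $O(h^2)$, and the remainder is $O(h^3)$. Also,

$$F(c_i)+\xi_iG(c_i)=O(h^3)\qquad(i=1,2). \tag{6.2}$$

From step 4,

$$\hat y=6c-1+15s\,c^4+hb\,\big(3c^2-c-\tfrac52c^4\big)+O(h^2).$$

The polynomial multiplying $hb$ is orthogonal to $1$ and $c$ on $[0,1]$. Take

$$w_1=\tfrac3{20}+\tfrac3{10}s,\qquad w_2=\tfrac1{10}-\tfrac3{10}s.$$

Direct calculation gives the following common values of the integrals and the sums.

| $e$ | $\int_0^1c^{3+e}\,dc$ and $\sum w_ic_i^e$ | $\int_0^1c^e\hat y\,dc$ and $\sum w_i\xi_ic_i^e$ | accuracy |
|---|---|---|---|
| 0 | $1/4$ | $2+3s$ | $O(h^2)$ |
| 1 | $1/5$ | $3/2+5s/2$ | $O(h^2)$ |
| 2 | $1/6$ | $7/6$ | $O(h)$ |

Hence the integral in (6.1) equals $\sum_iw_i\,(F(c_i)+\xi_iG(c_i))+O(h^3)$. By (6.2) this is $O(h^3)$, so the error is $O(h^7)$. ∎

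## 7. Remarks and open questions

The results concern the number of evaluations in exact arithmetic. The methods use difference quotients with very small increments, so they require high working precision. We make no claim that they are competitive in ordinary floating-point computation.

We have determined $p(\nu,m)$ exactly only when $m\ge\nu/2$. For a single non-autonomous equation,

$$\frac{16}{15}\le\liminf_{\nu\to\infty}\frac{p(\nu,1)}\nu\le\limsup_{\nu\to\infty}\frac{p(\nu,1)}\nu\le\frac43,$$

and we do not know the true constant. For $2\le m<\nu/2$ we do not know whether $p(\nu,m)$ can exceed $\nu$. In particular, it remains open whether a gain proportional to $\nu$ is possible in every fixed dimension, or whether it disappears beyond some finite dimension.

## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin (2006).

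[2] R. P. Brent, 'Some high-order zero-finding methods using almost orthogonal polynomials', *J. Austral. Math. Soc. Ser. B* 19 (1975), 1-29.

[3] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, Berlin (1997).

[4] J. C. Butcher, 'On the attainable order of Runge-Kutta methods', *Math. Comp.* 19 (1965), 408-417.

[5] M. J. Colbrook, 'Adversarial Wronskians: a proof of the Kung-Traub conjecture', arXiv:2610.40660 (2026).

[6] J. He and J. Huang, 'Low stage and high order explicit Runge-Kutta methods via $Q$- and $D$-conditions: several construction details', arXiv:2605.16995 (2026).

[7] H. Ono, 'Five and six stage Runge-Kutta type formulas of orders numerically five and six', *J. Inform. Process.* 12 (1989), 251-260.

[8] H. Ono, 'On nine-stage eighth-order explicit Runge-Kutta limiting formulas' (in Japanese), *RIMS Kôkyûroku* 944 (1996).

[9] A. G. Werschulz, 'Computational complexity of one-step methods for a scalar autonomous differential equation', *Computing* 23 (1979), 345-355.

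[10] H. Woźniakowski, 'Generalized information and maximal order of iteration for operator equations', *SIAM J. Numer. Anal.* 12 (1975), 121-135.
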